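\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\hg}{\hat{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Fastest Link Determines Shift-invariant Regret\\ in Cooperative Multi-armed and Convex Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N\ge2$ agents that face the same nonstochastic bandit problem and communicate over a connected network with arbitrary edge delays. Agents that act in the same time step can subtract their losses. A team can therefore hope for regret that is unaffected by adding an arbitrary constant to each loss function, which is impossible for a single agent. We determine the optimal regret of this kind, for long horizons and up to absolute constants. The network enters only through $N$ and the delay $d_v$ of the fastest edge at agent $v$. With $K$ arms, the individual regret is $\Theta(\sqrt{(K/N+d_v\ln K)V_T})$, where $V_T$ is the sum of the squared differences between the best and the worst arm of each time step. With Lipschitz convex losses in dimension $n$, not necessarily smooth, it is $\Theta(\sqrt{(n/N+d_v)T})$. In both settings, one protocol attains the optimum for all agents simultaneously.
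\end{abstract}

\section{Introduction}

When several agents face the same decision problem, each can learn from the observations of the others. The benefit is usually measured in samples: $N$ agents collect $N$ times as much data, so each may hope to divide its regret by $\sqrt N$. The cooperative nonstochastic model of Cesa-Bianchi, Gentile and Mansour \cite{CGM} offers a second benefit. All agents meet the same loss function in a given time step, so two of them can subtract their observations and cancel whatever these have in common.

This matters when the level of the losses fluctuates. In a recommender system, daily demand may move the payoff of every product by far more than one product differs from another. Such a shift has no effect on regret, and full-information algorithms can ignore it \cite{CMS}. A lone bandit learner cannot \cite{GL}, and unrestricted shifts force it to suffer linear regret. A team can remove the shifts, but only by communicating, so every useful observation is delayed. We ask what regret each member of the team can then achieve.

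Our starting point is the work of Yi and Vojnovi\'c \cite{YV} on networks in which every edge has delay $d$. For $K$ arms and losses in $[0,1]$, they proposed the benchmark
\begin{equation}\label{eq:YV}
\sqrt{KT/|\mathcal N(v)|}+\sqrt{dT\ln K}
\end{equation}
for an agent $v$ with closed neighborhood $\mathcal N(v)$. Their center-based algorithm attains the first term when $K$ is large, but its bound is linear in $d$. Their decentralized algorithm attains the second term for the average regret. They asked whether centers are needed, whether one algorithm can be optimal in both $K$ and $d$, and how unequal delays affect individual regret.

We answer the three questions for shift-invariant regret, allowing agents to forward messages as in \cite{CGM}. The optimal rate has the shape of \eqref{eq:YV}, with the size of the whole network in the first term and the delay of the agent's fastest edge in the second. We then prove the same law for bandit convex optimization.

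\subsection{Summary of our contributions}

Let $d_v$ be the smallest delay of an edge at $v$, and let $D$ be the diameter of the network measured in delay. For $K$ arms, let $\varepsilon_t\le1$ be the difference between the largest and the smallest loss at time $t$, and let $V_T=\sum_t\varepsilon_t^2$. The losses themselves may be any real numbers. We give a protocol without centers, which does not know $V_T$, under which every agent has regret
\[
O\left(\sqrt{\Big(\frac KN+d_v\ln K\Big)V_T}+KD^2\ln T\right).
\]

For $1$-Lipschitz convex losses on a convex body in the unit ball of $\mathbb R^n$, each agent observes one function value per time step. We give a protocol under which every agent has regret
\[
O\left(\sqrt{\Big(\frac nN+d_v\Big)T}\right)
\]
once $T$ exceeds a polynomial in $n$ and $D$. We assume neither smoothness nor a bound on the function values. In particular, $n\ge2$ agents on a path with unit delays all attain the full-information rate $O(\sqrt T)$.

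We prove lower bounds that match both leading terms, for every agent of every network.

The upper bounds must overcome two obstacles. Pooling all observations takes $D$ time steps, which ordinarily costs $\sqrt{DT}$. Moreover, agents with fast and slow links want different learning rates, yet they have to explore together. One mechanism handles both. The team lowers its learning rate only when the data call for it. If the cause lies at lags longer than $d_v$, then the losses are predictable from information that $v$ receives in time. A small \emph{side bet} on this prediction earns $v$ more than the lower learning rate costs it. For nonsmooth convex losses, the bets also pay for an additional quadratic regularizer, which removes the cost of the long lags.

\subsection{Related work}

With unit delays and forwarding over $r$ hops, the average regret in \cite{CGM} is of order $\sqrt{(r+1+K\alpha_r/N)T\ln K}$, where $\alpha_r$ is the independence number of the $r$-th power of the graph. Bar-On and Mansour \cite{BM} bounded individual regret in terms of the degree, and \cite{YV} removed a factor $\sqrt{\ln K}$ from that bound for large $K$. Ito et al.\ \cite{Ito} studied cooperative linear bandits. Qiu, Zhang and Cesa-Bianchi \cite{QZC} considered agent-specific losses, for which the spectral gap must enter the leading term. Barnea, Lancewicki and Mansour \cite{BLM} obtained diameter-free bounds for stochastic losses. None of these bounds is invariant under shifts.

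Thune and Seldin \cite{TS} showed that one free additional observation lets a learner adapt to the range of the losses, and we use their idea of importance-weighting differences. Seldin et al.\ \cite{SBCA} found the rate $\sqrt{KT/N}$, up to a logarithmic factor, for $N$ undelayed observations. For convex losses, multi-point feedback was analyzed in \cite{ADX,DJWW,Sh}, and delayed two-point feedback in \cite{RAR}. Gradient descent on the pooled data of a network has regret $O(\sqrt{(n/N+D)T})$. Our result replaces $D$ by $d_v$.

We borrow several other tools. The regularizer for finitely many arms is that of Zimmert and Seldin \cite{ZS}, also used in \cite{YV}, with a log-barrier as in \cite{BCL}. Restarting on an observed cost follows \cite{EGKR}. The cost of delay is expressed through inner products of pending gradients in \cite{MS} and is related to prediction in \cite{Fl}. Our rule for stakes is in the spirit of \cite{KP}, and our treatment of constraints follows \cite{CO}.

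\subsection{Organization of the paper}

The model is defined in Section~\ref{sec:model}. Section~\ref{sec:upper} contains the protocols and their guarantees, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Problem formulation}\label{sec:model}

The agents are the $N\ge2$ vertices of a connected undirected graph $G=(\mathcal V,\mathcal E)$. Edge $e$ has an integer delay $d_e\ge1$. A message sent over $e$ at the end of step $t$ arrives at the end of step $t+d_e$ and may be forwarded at once. Let $D$ be the largest shortest-path distance for the lengths $d_e$. Let $d_v=\min_{e\ni v}d_e\le D$, and fix a neighbor $v'$ joined to $v$ by an edge of delay $d_v$. The agents know $T$, $N$ and $D$.

An oblivious adversary fixes the losses in advance. At step $t\le T$, agent $v$ chooses an action $I_t(v)$ and immediately observes its loss. We consider two settings.
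\begin{itemize}
\item \emph{Finitely many arms.} The actions are $\{1,\dots,K\}$ with $K\ge2$. The vectors $\ell_t\in\mathbb R^K$ have \emph{spread} $\varepsilon_t=\max_{i,k}|\ell_t(i)-\ell_t(k)|\le1$.
\item \emph{Convex losses.} The actions form a compact convex set $\X$ with nonempty interior in the Euclidean unit ball of $\mathbb R^n$. Each $\ell_t:\X\to\mathbb R$ is convex and $1$-Lipschitz.
\end{itemize}
The \emph{individual regret} of $v$ is
\[
R_T^v=\E\sum_{t=1}^T\ell_t(I_t(v))-\min_x\sum_{t=1}^T\ell_t(x).
\]

In our protocols, each agent $v$ sends its action, its loss, its sampling distribution and the name of $v'$, and all such records are forwarded. When it acts at step $t$, agent $v$ thus knows the records of all agents up to step $t-D-1$ and those of $v'$ up to step $t-d_v-1$. The convex protocol also uses shared random bits, which one agent can distribute beforehand at an additional regret of $O(D)$. The lower bounds allow arbitrary messages and shared randomness.

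\paragraph{Additional notation}
We write $\mathcal P_{K-1}$ for the simplex, $|\cdot|$ for the Euclidean norm, and $z^+=\max\{z,0\}$. The $\sigma$-field $\F_t$ is generated by all randomness used up to step $t$. The convex function $\psi$ is defined by $\psi(0)=0$ and $\psi'(z)=\min\{z^+,1\}$. It satisfies $\psi\ge0$ and $\psi(z)\ge z^+-1/2$.

\section{Algorithms and regret upper bounds}\label{sec:upper}

Both protocols run in phases $j=0,1,\dots$, with inverse learning rate $\sigma=\sigma_j=2^j\sigma_0$. Within a phase we count time from $1$. Losses, estimates and sums with an index $t\le0$ are zero, and $\F_t$ for $t\le0$ is the history before the phase. A condition on the data up to step $t$ may raise an \emph{alarm}. All agents know of it by the end of step $t+D$, and the next phase then starts afresh.

A side bet has an estimated gain $a_t$ per unit stake. With $A_t=\sum_{s\le t}a_s$ and a constant $M$, the stake is
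\begin{equation}\label{eq:stake}
m_t=M\psi'(A_{t-D-1}/\sigma)\in[0,M].
\end{equation}
This rule loses little in any case, and it wins a multiple of $\sigma$ if $A_t$ reaches order $\sigma$.

\begin{lemma}\label{lm:stake}
For all real $a_1,\dots,a_\tau$,
\[
\sum_{t\le\tau}m_ta_t\ge M\sigma\,\psi(A_\tau/\sigma)-\frac{M(D+1)}{\sigma}\sum_{t\le\tau}a_t^2 .
\]
\end{lemma}

The winnings of one phase can then pay for the next phase.

\begin{lemma}\label{lm:phases}
Fix an agent, a comparator, an index $j^*$ and constants $c,e_j\ge0$. Suppose that, given the history before phase $j$, the expected regret in that phase is at most $c\sigma_j$ for $j<j^*$ and at most $c\sigma_j-2c\sigma_j\Prob(\mathrm{alarm})+e_j$ for $j\ge j^*$. Then the total expected regret is at most $2c\sigma_{j^*}+\sum_{j\ge j^*}\pi_je_j$, where $\pi_j$ is the probability that phase $j$ starts.
\end{lemma}

\subsection{A follow-the-regularized-leader algorithm with side bets}

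Let $\Lambda=200(D+1)^2$, $\sigma_0=\Lambda K\ln T$ and $M=20$. The regularizer is $F(p)=\sum_i\varphi(p_i)$, where
\[
\varphi(x)=\sigma\Big(\frac{x\ln x}{\ln K}-\sqrt{\frac xK}\Big)-\Lambda\ln x .
\]
Define $P(L)=\argmin_{p\in\mathcal P_{K-1}}\{\ip pL+F(p)\}$ and
\[
H(p)=\mathrm{diag}(h)-\frac{hh^\top}{\sum_ih_i},\qquad h_i=\frac1{\varphi''(p_i)} .
\]
Differentiating the optimality conditions shows that the Jacobian of $P$ at $L$ is $-H(P(L))$. Note that $H(p)\mathbf 1=0$.

Agent $v$ draws its arm from a distribution $p_t^v$, independently of the other agents. Its \emph{local estimate} and the \emph{pooled estimate} are
\[
\hl_t^v(i)=\frac{\mathbb I\{I_t(v)=i\}}{p_t^v(i)}\big(\ell_t(I_t(v))-\ell_t(I_t(v'))\big),
\qquad
\hl_t=\frac1N\sum_{v\in\mathcal V}\hl_t^v .
\]
Given $\F_{t-1}$, each has mean $\ell_t$ plus a multiple of $\mathbf 1$. Let $\hat L_t=\sum_{s\le t}\hl_s$. At step $t$, every agent can compute $p_t=P(\hat L_{t-D-1})$ and $H_t=H(p_t)$. Agent $v$ also knows
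\[
U_t^v=\sum_{k=d_v+1}^D\hl_{t-k}^v ,
\]
which summarizes steps that the team has not yet processed. It bets in the direction $-H_tU_t^v$, with estimated gain $a_t^v=\hl_t^\top H_tU_t^v$. The team monitors the costs of noise and of delay,
\[
S_t=\sum_{s\le t}\hl_s^\top H_s\hl_s,\qquad
B_t=\sum_{s\le t}b_s,\qquad b_s=\sum_{k=1}^D\hl_s^\top H_s\hl_{s-k}.
\]

\begin{algorithm}[h]
\caption{One phase at agent $v$, for finitely many arms}\label{alg:arms}
\For{$t=1,2,\dots$}{
Compute $p_t$, $H_t$, $U_t^v$, and the stake $m_t^v$ given by \eqref{eq:stake} for the gains $a_s^v$\;
Draw $I_t(v)$ from $p_t^v=p_t-m_t^vH_tU_t^v$ and observe the loss\;
Send, receive and forward records\;
If $S_{t-D}+B_{t-D}^+\ge\sigma$ (an alarm at step $t-D$), end the phase\;
}
\end{algorithm}

\subsubsection{Individual regret upper bound}

\begin{theorem}\label{thm:arms}
Let $T\ge3$. Under Algorithm~\ref{alg:arms}, for every loss sequence and every agent $v$,
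\[
R_T^v\le230\sqrt{\Big(\frac KN+d_v\ln K\Big)V_T}+2200\,K(D+1)^2\ln T .
\]
\end{theorem}

The proof uses three lemmas about a single phase. Expectations are conditional on the earlier history, $\tau$ is the step of the alarm (or the last step if there is none), and $W_v=(K/N+d_v\ln K)V_T$.

\begin{lemma}\label{lm:drift}
Each $p_t^v$ is a distribution with $p_t^v\ge p_t/2$. For $\theta\in[0,1]$, the coordinates of $P(\hat L_{t-1}+\theta\hl_t)$ are within a factor $e^{16/\Lambda}$ of those of $P(\hat L_{t-1})$.
\end{lemma}

\begin{lemma}\label{lm:team}
If $u\in\mathcal P_{K-1}$ has coordinates at least $1/(KT)$, then $\sum_{t\le\tau}\ip{p_t-u}{\hl_t}\le3\sigma+S_\tau+B_\tau$.
\end{lemma}

\begin{lemma}\label{lm:profit}
For every agent $v$,
\[
\sigma\,\E\,\psi(A_\tau^v/\sigma)\ge\frac\sigma2\,\Prob(\mathrm{alarm})-\frac{16W_v}{\sigma}-(D+1).
\]
\end{lemma}

By Lemma~\ref{lm:team}, a phase costs $O(\sigma)$. The phases with $\sigma=O(\sqrt{W_v})$ therefore cost $O(\sqrt{W_v})$ in total. For larger $\sigma$, noise and the lags up to $d_v$ are too small to explain an alarm. Lemma~\ref{lm:profit} shows that the remainder appears as a gain of agent $v$, and Lemma~\ref{lm:phases} cancels it against the cost of the next phase.

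\subsection{An algorithm with side bets for convex losses}

The analogous bet for convex losses would move the action along a noisy gradient estimate. Near a kink of the loss, this can cost more than it earns. Instead, a betting agent jumps with small probability to another point, so that its expected loss is linear in the stake.

\paragraph{Estimates}
Let $\X'$ be the image of $\X$ under contraction by the factor $1-1/T$ about an interior point. Choose $\mu\in(0,1/T]$ such that all balls of radius $\mu$ centered in $\X'$ lie in $\X$. For $x\in\X'$, let $f_t(x)$ be the average of $\ell_t$ over the ball at $x$. Then $f_t$ is convex, $1$-Lipschitz and within $\mu$ of $\ell_t$. An agent \emph{aims at} $x$ by playing a uniform point of this ball. The team \emph{probes} $x$ when each agent $v$ plays $x+\mu u^v$, for independent uniform unit vectors $u^v$. A probe yields
\[
G^v=\frac n\mu\big(\ell_t(x+\mu u^v)-\ell_t(x+\mu u^{v'})\big)u^v,\qquad \bar G=\frac1N\sum_vG^v .
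\]

\begin{lemma}\label{lm:probe}
We have $\E G^v=\nabla f_t(x)$, $|G^v|\le2n$ and $\E|\bar G|^2\le12(1+n/N)$.
\end{lemma}

Let $M$ be a sufficiently large absolute constant, and set
\[
\sigma_0=\sqrt{(1+n/N)T},\quad L=\lceil T^{0.9}\rceil,\quad\gamma=T^{-0.45},\quad\kappa=T^{-0.46},\quad q=T^{-0.55}.
\]
In a phase with parameter $\sigma$, let $\delta=\min\{D,\lfloor\sigma^2/T\rfloor\}$. The agents with $d_v\le\delta$ are the \emph{bettors}. The phase is divided into windows $J_1,J_2,\dots$ of $L$ steps.

\paragraph{The team's point}
The team maintains a vector $w_t$, defined below. Let $y_t$ be its projection onto $\X'$, and let $\nu_t$ be the unit vector from $y_t$ to $w_t$, or zero if they coincide. Put
\[
g_t=\nabla f_t(y_t)+2\nu_t,\qquad
\hg_t^v=3\,\mathbb I\{y_t\text{ is probed}\}\,G^v+2\nu_t,\qquad
\theta_t^v=\frac1{8nD}\sum_{i=\delta+1}^D\hg_{t-i}^v ,
\]
where the indicator refers to the first case of Algorithm~\ref{alg:convex}. Let $\hg_t$ and $\theta_t$ be the averages over $v$. Then $|g_t|\le3$, $|\hg_t^v|\le8n$ and $|\theta_t^v|\le1$. A bettor knows $\theta_t^v$ at step $t$.

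Each window defines an affine map into $\mathbb R^n$, whose squared norm is added to the regularizer:
\[
\alpha_k(x)=\sum_{t\in J_k}\ip{\hg_t}{w_t-x}\,\theta_t,\qquad
F_k(x)=\frac\sigma2|x|^2+\frac\kappa{2L}\sum_{l<k}|\alpha_l(x)|^2 .
\]
For $t\in J_k$, let $z_t=\argmin_{|x|\le4}\{\sum_{s\le t}\ip{\hg_s}x+F_k(x)\}$, and let $z_t=0$ for $t\le0$. The team uses $w_t=z_{t-D-1}$.

\paragraph{The bets}
Let $\Xi$ consist of the $2n$ signed coordinate vectors. Write $r_t(x)=f_t(y_t)-f_t(x)$ and $\omega_t^\xi=1+\ip\xi{\theta_t}\in[0,2]$. The team maintains a point $x_t^\xi\in\X'$ for each $\xi\in\Xi$, and a distribution $\lambda_t$ on $\Xi$. Algorithm~\ref{alg:convex} supplies unbiased estimates $\hat\nabla_t^\xi$ of $\nabla f_t(x_t^\xi)$ and $\hat r_t^\xi$ of $r_t(x_t^\xi)$, which are zero unless it sets them.

The point $x^\xi_t$ follows projected gradient descent on the vectors $\omega_s^\xi\hat\nabla_s^\xi$. The distribution $\lambda_t$ follows projected gradient ascent on the vectors $(\omega_s^\xi\hat r_s^\xi)_{\xi\in\Xi}$. Both restart in every window, have step size $\sqrt{q/L}$, and use the steps $s\le t-D-1$. The stake $m_t$ is given by \eqref{eq:stake} for the gains
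\[
a_t=\gamma\sum_{\xi}\lambda_t(\xi)\,\omega_t^\xi\,\hat r_t^\xi .
\]

\begin{algorithm}[h]
\caption{Step $t$ of a phase, for convex losses. Shared randomness selects one of the cases in lines 1--5.}\label{alg:convex}
With probability $1/3$, the team probes $y_t$\;
With probability $1/3$, each bettor $v$ aims at $x_t^\xi$ with probability $3m_t\gamma\lambda_t(\xi)(1+\ip\xi{\theta_t^v})$ for each $\xi$, and all remaining agents aim at $y_t$\;
For each $\xi$, with probability $q$, the team probes $x_t^\xi$ and sets $\hat\nabla_t^\xi=\bar G/q$\;
For each $\xi$, with probability $q$, agent $1$ aims at $x_t^\xi$, the others aim at $y_t$, and $\hat r_t^\xi=(\ell_t(I_t(2))-\ell_t(I_t(1)))/q$\;
With the remaining probability, all agents aim at $y_t$\;
Exchange records. If $A_{t-D}\ge\sigma$ (an alarm at step $t-D$), end the phase\;
\end{algorithm}

\subsubsection{Individual regret upper bound}

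\begin{theorem}\label{thm:convex}
There is an absolute constant $C$ such that, for $T\ge(2nD)^C$, Algorithm~\ref{alg:convex} guarantees, for every loss sequence and every agent $v$,
\[
R_T^v\le C\sqrt{\Big(\frac nN+d_v\Big)T}.
\]
\end{theorem}

Fix $x\in\X'$ and a phase, and now let $\tau$ be its last step. The last window is cut at $\tau$. Let $\beta_t=\ip{g_t}{w_t-x}-r_t(x)$ be the slack in the linearization, which is nonnegative. Define
\[
\mathsf R=\E\sum_{t\le\tau}r_t(x),\qquad
\mathsf B=\E\sum_{t\le\tau}\beta_t,\qquad
\mathsf P=\frac\kappa{2L}\,\E\sum_k|\alpha_k(x)|^2 .
\]
For $T$ as in the theorem, the following bounds hold with an absolute constant $C_1$ that does not depend on $M$.

\begin{lemma}\label{lm:reg}
$\mathsf R+\frac34\mathsf B\le\mathsf P+C_1\sigma$.
\end{lemma}

\begin{lemma}\label{lm:finance}
$\E A_\tau\ge\mathsf P+\gamma\mathsf R-\gamma\mathsf B-\sigma$.
\end{lemma}

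The first lemma says that the added regularizer removes the cost of all lags beyond $\delta$, at the price $\mathsf P$. The second says that a unit stake recovers this price, unless the losses are so curved that the slack $\mathsf B$ covers it. The alarm keeps $A_\tau$ of order $\sigma$, so the team's regret in a phase is $O(\sigma)$. Lemmas~\ref{lm:stake} and~\ref{lm:phases} then apply as before.

\section{Regret lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for every network, every protocol and every agent $v$.
\begin{enumerate}
\item[(a)] If $T\ge C(K/N+d_v\ln K)$, some loss sequence with spreads at most $1$ gives $R_T^v\ge c\sqrt{(K/N+d_v\ln K)T}$.
\item[(b)] If $\X$ is the unit ball and $T\ge C(n/N+d_v)$, some sequence of affine $1$-Lipschitz losses gives $R_T^v\ge c\sqrt{(n/N+d_v)T}$.
\end{enumerate}
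\end{theorem}

Padding with zero losses extends (a) to a budget $V_T\le V$, with $\lfloor V\rfloor\le T$ in place of $T$. The bounds apply even if the whole team serves $v$ alone. Hence, up to constants, the interests of fast and slow agents do not conflict.

The delay terms use the block construction of Weinberger and Ordentlich \cite{WO}, which also underlies the second term of \eqref{eq:YV}. That construction requires that the agent learn nothing from its own undelayed observations. This is not automatic: for losses in $[0,1]$ an agent achieves $O(\sqrt{KT})$ by itself, however large $d$ is. We ensure it by random shifts whose size grows with $T$. Shifts are not needed for the terms $K/N$ and $n/N$, or against protocols that use only differences of losses. When $d_v=1$, the whole theorem holds with bounded losses.

\section{Conclusion}\label{sec:concl}

A second agent makes shift-invariant learning from bandit feedback possible. Over long horizons, the optimal individual regret then depends on the network through two numbers: the size of the team sets the cost of exploration, and the agent's fastest link sets the cost of delay. This holds for finitely many arms and for general Lipschitz convex losses.

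We have not determined the regret at short horizons, and the exponent in the condition on $T$ in Theorem~\ref{thm:convex} is large. We also do not claim that the factor $d_v$ is necessary when the shifts stay bounded as $T$ grows. Finally, our analysis of the side bets requires an oblivious adversary.

\appendix
\section{Appendix}

\subsection{Upper bounds: auxiliary lemmas}

\subsubsection{Proof of Lemma~\ref{lm:stake}}
Since $\psi$ is convex and $\psi'$ is $1$-Lipschitz,
\[
\sigma\psi(A_t/\sigma)-\sigma\psi(A_{t-1}/\sigma)\le\psi'(A_t/\sigma)a_t\le\frac{m_ta_t}M+\frac1\sigma\sum_{k=0}^D|a_t||a_{t-k}| .
\]
Sum over $t$ and use $2|a_t||a_{t-k}|\le a_t^2+a_{t-k}^2$. \qed

\subsubsection{Proof of Lemma~\ref{lm:phases}}
Phase $j+1$ starts only after an alarm in phase $j$, and $2\sigma_j=\sigma_{j+1}$. The regret is therefore at most
\[
\sum_jc\sigma_j\pi_j-\sum_{j\ge j^*}c\sigma_{j+1}\pi_{j+1}+\sum_{j\ge j^*}\pi_je_j .
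\]
The first two sums differ by $\sum_{j\le j^*}c\sigma_j\pi_j\le2c\sigma_{j^*}$. \qed

\subsection{Upper bounds: finitely many arms}

Write $\|u\|_p=\sum_ip_i|u_i|$ and $|u|_t^2=u^\top H_tu$. The three terms of $\varphi''$ give
\begin{equation}\label{eq:h}
h_i\le\min\Big\{\frac{p_i\ln K}\sigma,\ \frac{4\sqrt K\,p_i^{3/2}}\sigma,\ \frac{p_i^2}\Lambda\Big\},
\qquad\text{and}\qquad
u^\top H(p)u=\min_{c\in\mathbb R}\sum_ih_i(u_i-c)^2 .
\end{equation}
Moreover, $h_ih_k/\sum_lh_l\le\min\{h_i,h_k\}\le p_ip_k/\Lambda$. Hence
\begin{equation}\label{eq:H}
|(H(p)u)_i|\le\frac{2p_i\|u\|_p}\Lambda,\qquad u^\top H(p)u\le\frac{\|u\|_p^2}\Lambda .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lm:drift}}
Suppose the claims hold before step $t$. Then $p_{t-D},\dots,p_{t-1}$ and $P(\hat L_{t-1})$ are within a factor $e^{16D/\Lambda}\le2$ of $p_t$. For $s<t$, the bound $p_s^v\ge p_s/2$ gives $\|\hl_s^v\|_{p_s}\le2$. Consequently,
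\begin{equation}\label{eq:four}
\|\hl_{t-k}^v\|_{p_t}\le4\qquad(1\le k\le D).
\end{equation}
By \eqref{eq:H}, $|p_t^v(i)-p_t(i)|\le160Dp_t(i)/\Lambda\le p_t(i)/2$. The coordinates of $p_t^v$ sum to one because $H_t\mathbf 1=0$.

It follows that $\|\hl_t\|_{p_t}\le2$. As long as $p=P(\hat L_{t-1}+\theta\hl_t)$ is at most $2P(\hat L_{t-1})$, we have $\|\hl_t\|_p\le8$, and \eqref{eq:H} gives $|\frac{d}{d\theta}\ln p_i|\le16/\Lambda$. Since $e^{16/\Lambda}<2$, this persists on all of $[0,1]$. \qed

\medskip
Combining \eqref{eq:H} and \eqref{eq:four} with the Cauchy--Schwarz inequality, we also obtain
\begin{equation}\label{eq:small}
|\hl_t|_t^2+|b_t|\le\frac{4+8D}\Lambda\le1,\qquad
(a_t^v)^2\le\tfrac12|\hl_t|_t^2,\qquad
(b_t-a_t^v)^2\le\frac{64D^2}\Lambda|\hl_t|_t^2\le|\hl_t|_t^2 .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lm:team}}
Let $\Phi(L)=\min_p\{\ip pL+F(p)\}$, so that $\nabla\Phi=P$. Put
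\[
c_t=\ip{p_t}{\hl_t}-\Phi(\hat L_t)+\Phi(\hat L_{t-1})=\int_0^1\ip{p_t-P(\hat L_{t-1}+\theta\hl_t)}{\hl_t}\,d\theta .
\]
Since $\Phi(\hat L_\tau)\le\ip u{\hat L_\tau}+F(u)$, the sum in the lemma is at most $F(u)-\min F+\sum_{t\le\tau}c_t$. The minimum of $F$ is at the uniform distribution, so $F(u)-\min F\le2\sigma+\Lambda K\ln T\le3\sigma$.

Integrating the Jacobian of $P$ along the polygonal path through $\hat L_{t-D-1},\dots,\hat L_t$ gives
\[
c_t=\tfrac12\hl_t^\top\bar H_0\hl_t+\sum_{k=1}^D\hl_t^\top\bar H_k\hl_{t-k},
\]
where each $\bar H_k$ is an average of matrices $H(P(L))$ on this path. By Lemma~\ref{lm:drift}, these $P(L)$ are within a factor $e^{\chi/2}$ of $p_t$, where $\chi=32(D+1)/\Lambda$. The corresponding $h_i$ thus differ by a factor of at most $e^\chi$. By \eqref{eq:h}, $e^{-\chi}H_t\preceq\bar H_k\preceq e^\chi H_t$, and in the same way $H_t\preceq2H_{t-k}$ for $k\le D$. In particular, $|x^\top(\bar H_k-H_t)y|\le2\chi|x|_t|y|_t$ for all $x,y$. Therefore
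\[
c_t\le\tfrac12|\hl_t|_t^2+b_t+\chi\sum_{k=0}^D\big(|\hl_t|_t^2+2|\hl_{t-k}|_{t-k}^2\big).
\]
Summing over $t$ and using $3\chi(D+1)\le1/2$ gives $\sum_{t\le\tau}c_t\le S_\tau+B_\tau$. \qed

\subsubsection{Proof of Lemma~\ref{lm:profit}}
For this proof, continue the phase to the horizon and ignore the alarm. This changes nothing up to step $\tau$. Let $S$ be the final value of $S_t$.

We have $|\hl_t(i)|\le\varepsilon_tN^{-1}\sum_w\mathbb I\{I_t(w)=i\}/p_t^w(i)$. Given $\F_{t-1}$, the average over $w$ has mean $1$ and variance at most $2/(Np_t(i))$. By \eqref{eq:h} and $\sum_i\sqrt{p_t(i)}\le\sqrt K$,
\begin{equation}\label{eq:S}
\E S\le\Big(\ln K+\frac{8K}N\Big)\frac{V_T}\sigma .
\end{equation}

Let $\zeta_t=b_t-a_t^v$. The matrix $H_t$ is $\F_{t-D-1}$-measurable and annihilates $\mathbf 1$, and the losses are fixed in advance. For $1\le k\le D$, condition first on $\F_{t-1}$ and then on $\F_{t-k-1}$. This shows that $\hl_t^\top H_t\hl_{t-k}$ and $\hl_t^\top H_t\hl_{t-k}^v$ both have mean $\ell_t^\top H_t\ell_{t-k}$ given $\F_{t-D-1}$. The lags beyond $d_v$ therefore cancel:
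\[
\bar\zeta_t:=\E[\zeta_t\mid\F_{t-D-1}]=\sum_{k=1}^{d_v}\ell_t^\top H_t\ell_{t-k}.
\]
By \eqref{eq:h}, $|\ell_s|_t^2\le\varepsilon_s^2\ln K/\sigma$, so $\sum_t|\bar\zeta_t|\le d_vV_T\ln K/\sigma$.

Along each residue class of $t$ modulo $D+1$, the terms $\zeta_t-\bar\zeta_t$ are martingale differences. Doob's inequality in each class, the Cauchy--Schwarz inequality and \eqref{eq:small} give
\[
\E\max_s\Big|\sum_{t\le s}(\zeta_t-\bar\zeta_t)\Big|\le2\sqrt{(D+1)\E S}\le D+1+\E S .
\]
With \eqref{eq:S}, the variable $Z=S+\max_s|B_s-A_s^v|$ thus satisfies $\E Z\le16W_v/\sigma+D+1$.

If there is an alarm, then
\[
\sigma\le S_\tau+B_\tau^+\le Z+(A_\tau^v)^+\le Z+\sigma\psi(A_\tau^v/\sigma)+\sigma/2 .
\]
Hence $\frac\sigma2\mathbb I\{\mathrm{alarm}\}\le Z+\sigma\psi(A_\tau^v/\sigma)$ in all cases. Take expectations. \qed

\subsubsection{Proof of Theorem~\ref{thm:arms}}
Let $u$ give weight $1-1/T$ to the best arm and spread the remaining weight uniformly. Comparing with $u$ changes the regret by at most $1$.

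Consider one phase. The steps after $\tau$ cost at most $D$. Since $\{t\le\tau\}\in\F_{t-1}$ and the coordinates of $p_t^v-u$ sum to zero, the expected regret up to $\tau$ is
\[
\E\sum_{t\le\tau}\ip{p_t^v-u}{\hl_t}=\E\sum_{t\le\tau}\ip{p_t-u}{\hl_t}-\E\sum_{t\le\tau}m_t^va_t^v .
\]
By \eqref{eq:small}, $S_\tau+B_\tau^+\le\sigma+1$ and $\sum_{t\le\tau}(a_t^v)^2\le\sigma$. Lemmas~\ref{lm:team} and~\ref{lm:stake} bound the regret in the phase by
\[
4\sigma+21(D+1)-20\sigma\,\E\psi(A_\tau^v/\sigma)\le5\sigma-20\sigma\,\E\psi(A_\tau^v/\sigma).
\]
By Lemma~\ref{lm:profit} and $\psi\ge0$, Lemma~\ref{lm:phases} applies for any $j^*$, with $c=5$ and $e_j=320W_v/\sigma_j+20(D+1)$.

By \eqref{eq:small}, an alarm in phase $j$ takes at least $\sigma_j$ steps, so at most $\log_2T$ phases start. Hence
\[
R_T^v\le1+10\sigma_{j^*}+\frac{640W_v}{\sigma_{j^*}}+20(D+1)\log_2T .
\]
Let $j^*$ be the first index with $\sigma_{j^*}\ge6\sqrt{W_v}$. Then $\sigma_{j^*}\le\sigma_0+12\sqrt{W_v}$, and $R_T^v\le227\sqrt{W_v}+11\sigma_0$. \qed

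\subsection{Upper bounds: convex losses}

We write $\poly$ for any quantity bounded by a fixed power of $2nD$. We take the constant in $T\ge(2nD)^C$ so large that $\poly\cdot T^{-0.01}\le1$ for each such quantity below. In particular, terms of size $\poly\cdot T^{0.49}$ are at most $\sqrt T\le\sigma$, and the probabilities in Algorithm~\ref{alg:convex} are valid. A phase has at most $2T/L\le2T^{0.1}$ windows.

The variables $w_t$, $y_t$, $g_t$, $x_t^\xi$, $\lambda_t$ and $m_t$ are $\F_{t-D-1}$-measurable. So is the event $\{t\le\tau\}$, because a phase ends $D$ steps after its alarm.

Convexity gives $r_t(x)\le\ip{\nabla f_t(y_t)}{w_t-x}+|w_t-y_t|$. Since $y_t$ is the projection of $w_t$, we have $\ip{\nu_t}{w_t-x}\ge|w_t-y_t|$. Hence
\begin{equation}\label{eq:slack}
\beta_t\ge|w_t-y_t|\ge0 .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lm:probe}}
The mean follows from the identity $\nabla f_t(x)=\frac n\mu\E[\ell_t(x+\mu u)u]$ of \cite{FKM} and the independence of $u^v$ and $u^{v'}$. The norm bound follows from the Lipschitz property.

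Let $\phi(u)$ be $\frac n\mu\ell_t(x+\mu u)$ minus its mean. As in \cite{Sh}, we use concentration on the sphere. By the Poincar\'e inequality, a $1$-Lipschitz function of $u$ has variance at most $2/n$, so $\E\phi^2\le2n$. Now $G^v=\phi(u^v)u^v-\phi(u^{v'})u^v$. The first terms are independent with mean $\nabla f_t(x)$, so their average has second moment at most $1+2n/N$. The second terms of distinct agents $v,w$ are orthogonal in $L^2$ unless $w=v'$ and $v=w'$. Their average thus has second moment at most $4n/N$, and the claim follows. \qed

\subsubsection{Proof of Lemma~\ref{lm:reg}}
By Lemma~\ref{lm:probe}, $\E[\hg_t^v\mid\F_{t-1}]=g_t$. Hence $\mathsf R+\mathsf B=\E\sum_{t\le\tau}\ip{\hg_t}{w_t-x}$. The regularizers are nonnegative and increase with $k$. The be-the-leader inequality therefore gives $\sum_{t\le\tau}\ip{\hg_t}{z_t-x}\le F_k(x)$, where $J_k$ is the last window. The mean of the right side is at most $\sigma/2+\mathsf P$. It remains to prove
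\begin{equation}\label{eq:lag}
\E\sum_{t\le\tau}\ip{\hg_t}{w_t-z_t}\le\mathsf B/4+O(\sigma).
\end{equation}

\emph{Reduction to a bilinear form.} Let $\Gamma_k=\sum_{t\in J_k}\theta_t\hg_t^\top$. The Hessian of $F_k$ is
\[
Q_k=\sigma I+\frac\kappa L\sum_{l<k}\Gamma_l^\top\Gamma_l .
\]
For $t\in J_k$, put $\Delta_t=\hg_t^\top Q_k^{-1}\sum_{i=0}^D\hg_{t-i}$. Call $t$ \emph{regular} if $t-D-1\in J_k$.

For regular $t$, the points $w_t$ and $z_t$ minimize $\sigma$-strongly convex functions that differ by a linear term. Hence $|w_t-z_t|\le8n(D+1)/\sigma<1$. If $|w_t|\le3$, both minimizers are interior, and $\ip{\hg_t}{w_t-z_t}=\Delta_t$. If $|w_t|>3$, these two quantities differ by at most $\poly/\sigma\le1/2$, while $\beta_t\ge2$ by \eqref{eq:slack}. In both cases, $\ip{\hg_t}{w_t-z_t}\le\Delta_t+\beta_t/4$. There are at most $2(D+1)T^{0.1}$ other steps, and each changes the sums under consideration by at most $\poly$. So it suffices to show that $\E\sum_{t\le\tau}\Delta_t\le O(\sigma)$.

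\emph{Lags up to $\delta$.} By Lemma~\ref{lm:probe}, the terms with $i=0$ contribute $O((1+n/N)T/\sigma)=O(\sigma)$. For regular $t$, the matrix $Q_k$ is $\F_{t-D-1}$-measurable. A term with $1\le i\le\delta$ then has conditional mean $g_t^\top Q_k^{-1}g_{t-i}\le9/\sigma$. These terms contribute at most $9\delta T/\sigma\le9\sigma$.

\emph{Lags beyond $\delta$.} The remaining terms sum to exactly $8nD\sum_k\tr(Q_k^{-1}\Gamma_k)$. We use the determinant argument of \cite{HAK}. Let $s_k=\frac\kappa L\tr(Q_k^{-1}\Gamma_k^\top\Gamma_k)$. Since the Frobenius norm of $\Gamma_k$ is at most $8nL$,
\[
\tr(Q_{k+1}-Q_k)\le64n^2\kappa L\le\poly\cdot T^{0.44}\le\sigma .
\]
Thus $s_k\le1$ and $Q_k\preceq\sigma TI$. From $\det Q_{k+1}\ge(1+s_k)\det Q_k$ we obtain $\sum_ks_k\le2n\ln T$. Two applications of the Cauchy--Schwarz inequality now give
\[
\sum_k\tr(Q_k^{-1}\Gamma_k)\le\sqrt{\frac n\sigma}\sum_k\sqrt{\frac{Ls_k}\kappa}\le2n\sqrt{\frac{T\ln T}{\sigma\kappa}}\le2nT^{0.48}\sqrt{\ln T}.
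\]
The contribution is at most $\sigma$, which proves \eqref{eq:lag}. \qed

\subsubsection{Proof of Lemma~\ref{lm:finance}}
Projected gradient descent $o_{t+1}=\Pi(o_t-\eta u_t)$ on a convex set of diameter at most $2$ satisfies, for every point $o$ of the set and every number of steps,
\begin{equation}\label{eq:ogd}
\sum_t\ip{u_t}{o_{t-D}-o}\le\frac2\eta+\eta(D+1)\sum_t|u_t|^2 .
\end{equation}
This is the usual regret bound combined with $|o_{t-D}-o_t|\le\eta\sum_{i=1}^D|u_{t-i}|$.

Fix a window $J_k$. All sums below are over $t\in J_k$ with $t\le\tau$. Write $X\gtrsim Y$ if $\E(Y-X)^+\le\poly\sqrt{L/q}$. The estimates $\hat\nabla_t^\xi$ and $\hat r_t^\xi$ have conditional second moments at most $\poly/q$, and $\omega_t^\xi$ is $\F_{t-1}$-measurable. For each $\xi$,
\[
\frac1\gamma\sum a_t\gtr sim\sum\omega_t^\xi\hat r_t^\xi\gtrsim\sum\omega_t^\xi r_t(x_t^\xi)\gtrsim\sum\omega_t^\xi r_t(x).
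\]
The first step is \eqref{eq:ogd} for $\lambda_t$. In the second, the difference is a martingale with variance at most $\poly\cdot L/q$. For the third, convexity and $\omega_t^\xi\ge0$ bound the shortfall by $\sum\omega_t^\xi\ip{\nabla f_t(x_t^\xi)}{x_t^\xi-x}$. This is the left side of \eqref{eq:ogd} for $x_t^\xi$, plus another such martingale.

There are only $2n$ choices of $\xi$, so the relation survives maximizing over $\xi$. By \eqref{eq:slack} and $|\theta_t|\le1$,
\begin{align*}
\max_\xi\sum\omega_t^\xi r_t(x)&=\sum r_t(x)+\Big\|\sum r_t(x)\theta_t\Big\|_\infty\\
&\ge\sum r_t(x)-\sum\beta_t+\Big\|\sum\ip{g_t}{w_t-x}\theta_t\Big\|_\infty .
\end{align*}
The last vector differs from $\alpha_k(x)$ by a martingale with second moment at most $\poly\cdot L$. Therefore
\[
\frac1\gamma\sum a_t\gtrsim\sum r_t(x)-\sum\beta_t+\|\alpha_k(x)\|_\infty .
\]

Finally, $|\alpha_k(x)|\le40nL$, so
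\[
\frac\kappa{2L}|\alpha_k(x)|^2\le20n^{3/2}\kappa\|\alpha_k(x)\|_\infty\le\gamma\|\alpha_k(x)\|_\infty .
\]
Multiply the preceding relation by $\gamma$, take expectations and sum over the windows. The total error is at most $\poly\cdot\gamma T/\sqrt{Lq}\le\poly\cdot T^{0.375}\le\sigma$. \qed

\subsubsection{Proof of Theorem~\ref{thm:convex}}
Replacing $\ell_t$ by $f_t$, each action by the point aimed at or probed, and the comparator by its image $x\in\X'$ changes the regret by $O(1)$.

Consider one phase. Since $|a_t|\le4\gamma/q=4T^{0.1}$, we always have $A_\tau\le2\sigma$, and $A_\tau\ge\sigma/2$ if there is an alarm. Lemmas~\ref{lm:reg} and~\ref{lm:finance} give
\[
(1+\gamma)\mathsf R+(3/4-\gamma)\mathsf B\le(C_1+3)\sigma,
\]
and hence $\mathsf R\le(C_1+3)\sigma$. Lines 3 and 4 of Algorithm~\ref{alg:convex} add at most $8nqT\le\sigma$ to the expected loss of any agent. An agent that does not bet thus has regret at most $(C_1+4)\sigma$ in the phase.

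Now let $v$ be a bettor. Given $\F_{t-D-1}$, the vectors $\theta_t^v$ and $\theta_t$ have the same mean $\bar\theta_t=(8nD)^{-1}\sum_{i=\delta+1}^Dg_{t-i}$. Line 2 therefore lowers the conditional expected loss of $v$ by
\[
m_t\gamma\sum_\xi\lambda_t(\xi)\big(1+\ip\xi{\bar\theta_t}\big)r_t(x_t^\xi)=\E[m_ta_t\mid\F_{t-D-1}].
\]
We have $\E\sum_{t\le\tau}a_t^2\le\poly\cdot\gamma^2T/q=\poly\cdot T^{0.65}$ and $\psi(1/2)=1/8$. By Lemma~\ref{lm:stake}, the total expected gain is at least $\frac M8\sigma\Prob(\mathrm{alarm})-\sigma$.

Take $c=C_1+5$ and $M=16c$. Let $j^*$ be the first index with $\sigma_{j^*}^2\ge d_vT$. Agent $v$ is a bettor exactly in the phases $j\ge j^*$, so Lemma~\ref{lm:phases} applies with $e_j=0$. Since $\sigma_{j^*}\le\max\{\sigma_0,2\sqrt{d_vT}\}$, the theorem follows. \qed

\subsection{Lower bounds}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
It suffices to prove each term separately, and to bound the mean regret on a random loss sequence.

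\emph{The delay terms.} Form $m=\lfloor T/d_v\rfloor$ blocks of $d_v$ steps, and give any remaining steps zero loss. Let the shifts $c_t$ be independent and uniform on $[0,T^2]$. For (a), use $\ell_t=z_b+c_t\mathbf 1$ in block $b$, with independent uniform $z_b\in\{0,1\}^K$. For (b), use $\ell_t(x)=z_bx_1+c_t$, with independent uniform signs $z_b$.

Every message that $v$ can use within a block was sent before the block began. Condition on that past and on the agents' random bits. The actions of $v$ in the block then depend only on its own observations there. Each observation is $c_t$ shifted by at most $1$. It can be coupled with a uniform variable independent of $z_b$, with failure probability at most $T^{-2}$. With probability at least $1-1/T$, the actions in the block thus agree with actions that are independent of $z_b$.

Apart from the shifts, the total expected loss of $v$ is therefore at least $md_v/2-1$ in (a) and at least $-2$ in (b). For $m\ge\ln K$, the minimum of $K$ independent $\mathrm{Binomial}(m,1/2)$ variables has mean $m/2-\Omega(\sqrt{m\ln K})$. A sum of $m$ random signs has mean absolute value at least $\sqrt{m/2}$. This gives regret $\Omega(\sqrt{d_vT\ln K})$ in (a) and $\Omega(\sqrt{d_vT})$ in (b).

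When $d_v=1$, the shifts can be omitted. The same argument with a single block shows that a lone agent has regret $\Omega(T)$.

\emph{The term $K/N$.} This is the argument for limited advice \cite{SBCA}. Under $\Prob_0$, all losses are independent $\mathrm{Bernoulli}(1/2)$. Under $\Prob_i$, arm $i$ instead has mean $1/2-\Delta$, where $\Delta=\sqrt{K/(32NT)}\le1/4$. At most $N$ arms are observed per step, so the laws of the joint history satisfy $\sum_i\mathrm{KL}(\Prob_0\|\Prob_i)\le4\Delta^2NT$. By Pinsker's and Jensen's inequalities, the expected fraction of steps at which $v$ plays $i$ under $\Prob_i$, averaged over $i$, is at most $1/K+\sqrt{2\Delta^2NT/K}\le3/4$. The regret is at least $\Delta T/4$.

\emph{The term $n/N$.} A bound of this order under a second-moment condition is in \cite{DJWW}. We give an argument with bounded gradients. Let $\ell_t(x)=-\ip{\vartheta+\zeta_t}x$. The coordinates of the vectors $\zeta_t$ are independent and have a fixed smooth symmetric density, rescaled to $[-1/(2\sqrt n),1/(2\sqrt n)]$. Their Fisher information for location is $C_0n$, for an absolute constant $C_0$. Draw $\vartheta$ from $\mathcal N(0,a^2I/n)$, where $a^2=n/(8C_0NT)$. If $C$ is large, then $a\le1/20$. The losses are $1$-Lipschitz when $|\vartheta|\le1/2$, and we extend the protocol arbitrarily to other inputs.

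One step reveals the projection of $\vartheta+\zeta_t$ onto a subspace of dimension at most $N$. Given the past and the agents' random bits, its Fisher information matrix about $\vartheta$ is at most $C_0nI$ and has rank at most $N$. By the chain rule, the information matrix $\mathcal I(\vartheta)$ of the whole history has trace at most $C_0nNT=n^2/(8a^2)$. The information matrix $\mathcal I_0$ of the prior has trace $n^2/a^2$. The van Trees inequality \cite{GiL} states that every estimator $\hat\vartheta$ satisfies
\[
\E|\vartheta-\hat\vartheta|^2\ge\frac{n^2}{\tr\mathcal I_0+\E\tr\mathcal I(\vartheta)},
\]
and here the right side is at least $8a^2/9$.

Let $\hat\vartheta$ be the posterior mean. Then $\E|\hat\vartheta|^2\le a^2/9$, so $\E\ip\vartheta{I_t(v)}=\E\ip{\hat\vartheta}{I_t(v)}\le a/3$. On the other hand, $\E|\vartheta|\ge\E\|\vartheta\|_1/\sqrt n=a\sqrt{2/\pi}$. The mean regret against $\vartheta/|\vartheta|$ is thus at least $0.46\,aT$. The event $|\vartheta|>1/2$ contributes at most $4T\,\E|\vartheta|^2\le0.2\,aT$. Hence some admissible sequence has regret at least $0.26\,aT=\Omega(\sqrt{nT/N})$. \qed

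\end{document}
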